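\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cI}{\mathcal I}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
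\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Finite-Dimensional Feedback for Mean-Field Linear-Quadratic\\ Control Problems with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With deterministic coefficients, the optimal feedback of a mean-field linear-quadratic problem uses only the state and its mean. We determine how many averages are needed when the coefficients are bounded and random and the cost is uniformly convex. Exact optimality with $r$ continuous statistics, linear or not, is characterized by a rank condition, which fails for every $r$ in a simple scalar problem. However, some linear feedback using $r$ averages loses at most $Cr^{-2}$, uniformly over initial times and initial states of unit norm, with no regularity of the coefficients. The bound becomes $Cr^{-4}$ if the mean of the control is absent, and $Cr^{-6}$ if in addition the mean of the state enters only the cost. It becomes $Ce^{-c\sqrt r}$ if the coefficients are time-independent functions of the current value of the Brownian motion, the control does not enter the diffusion, and the terminal weight is Lipschitz. Among linear feedbacks, all four rates are sharp in their classes, up to the constants $C$ and $c$.
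\end{abstract}

\section{Introduction.}

Fix $T>0$ and a scalar standard Brownian motion $W(\cdot)$ on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented filtration $\{\cF_s\}$. Write $\cX_s=L^2(\Omega,\cF_s;\R^n)$ and $\cU_s=L^2(\Omega,\cF_s;\R^m)$. Let $\cU[t,T]$ be the space of progressively measurable $\R^m$-valued processes with $\E\int_t^T|u|^2ds<\infty$. An \emph{initial pair} consists of $t\in[0,T)$ and $\xi\in\cX_t$. The state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big\{AX+Bu+\h A\,\E[X]+\h B\,\E[u]\big\}ds+\big\{A_1X+B_1u+\h A_1\E[X]+\h B_1\E[u]\big\}dW(s),\\
X(t)&=\xi .
\end{aligned}\right.
\end{equation}
With the notation $|x|_M^2=\langle Mx,x\rangle$ for any symmetric $M$, the cost functional is
\begin{equation}\label{cost}
J(t,\xi;u)=\E\Big\{\int_t^T\Big(|X|_Q^2+|\E[X]|^2_{\h Q}+|u|_R^2+|\E[u]|^2_{\h R}\Big)ds+|X(T)|_G^2+|\E[X(T)]|^2_{\h G}\Big\}.
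\end{equation}

\medskip\noindent
{\bf Problem (MF).} For each initial pair, minimize $J(t,\xi;\cdot)$ over $\cU[t,T]$.

\medskip
We denote the infimum by $V(t,\xi)$ and an optimal pair by $(\bar X,\bar u)$. For deterministic coefficients, Yong \cite{Y} solved this problem by two Riccati equations, and obtained a feedback of the form
\begin{equation}\label{yong}
\bar u=\Th\bar X+\Psi\,\E[\bar X].
\end{equation}
If each $\omega$ is regarded as a member of a large population, \eqref{yong} says that a member needs to know only its own state and $n$ averages. One motivation in \cite{Y} was to make an ordinary linear-quadratic (LQ) problem less sensitive to chance, by adding to its cost the penalty
\begin{equation}\label{var}
\int_t^T\big(q(s)\var[X(s)]+\rho(s)\var[u(s)]\big)ds+g\var[X(T)].
\end{equation}
That paper ends by proposing the case of random coefficients, with the warning that its method would fail there.

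The deterministic theory has since been developed extensively; see \cite{LSY} for feedbacks that are optimal for all initial states. Without mean-field terms, random coefficients lead to a backward stochastic Riccati equation, solved by Tang \cite{T} and, under uniform convexity, by Sun--Xiong--Yong \cite{SXY}. With mean-field terms, Pham \cite{P} and Mei--Wei--Yong \cite{MWY} retain two matrix equations by conditioning the means on the noise that drives the coefficients. Shao--Xu--Zhang \cite{SXZ} treat a mean-field term in the terminal cost. Wei--Yong--Yu \cite{WYY} characterize open-loop optimal controls, and Xiong--Xu \cite{XX} represent them through multipliers that depend on the initial state. Most recently, Wei--Yong \cite{WY} obtained feedbacks independent of the initial pair, for a broader model, from an operator-valued Riccati equation that they solve under an additional structural condition. Their feedback is an operator acting on the entire random variable $X(s)$.

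These results leave open whether the main feature of \eqref{yong} survives: can the population still be summarized by a few numbers? A \emph{feedback of order $r$} is a rule
\begin{equation}\label{order}
u(s)=\Th'(s)X(s)+\Psi(s)\,\E[H(s)X(s)].
\end{equation}
Here $\Th',\Psi,H$ are progressively measurable matrices of sizes $m\times n$, $m\times r$, $r\times n$, and $\Psi(s),H(s)$ are square integrable for almost every $s$. We require only that \eqref{state} and \eqref{order} determine exactly one $u\in\cU[t,T]$ for every initial pair. The \emph{loss} of the feedback is
\[
\sup\big\{J(t,\xi;u)-V(t,\xi)\ :\ 0\le t<T,\ \xi\in\cX_t,\ \E|\xi|^2\le1\big\}.
\]
The supremum is essential, since for one known initial pair all averages can be computed in advance.

\medskip\noindent
{\bf Problem (FD).} Decide when a feedback of finite order is optimal, and estimate the infimum $\cE_r$ of the loss over feedbacks of order $r$.

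\medskip
We solve this problem for bounded random data and a uniformly convex cost. The optimal feedback is a multiplication operator plus a trace class operator $\cG_s$. The essential supremum of $\rank\cG_s$ is the least number of statistics with which it can be implemented, even if arbitrary continuous nonlinear statistics are allowed. This number is infinite already for $dX=\sgn(W)u\,ds$ with a variance penalty on the control. Thus no finite enlargement of \eqref{yong} is optimal in general. Our main result is that finite enlargements are nearly optimal, at the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|c}
Class & Restriction & Worst-case order of $\cE_r$\\ \hline
(I) & none & $r^{-2}$\\
(II) & $\h B=\h B_1=0$, $\h R=0$ & $r^{-4}$\\
(III) & as in (II), and $\h A=\h A_1=0$ & $r^{-6}$\\
(IV) & $B_1=0$, data of the form $f(W(s))$, $G$ Lipschitz in $W(T)$ & $e^{-c\sqrt r}$
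\end{tabular}
\end{center}
Class (IV) is defined precisely in Section 4; there the value of $c$ differs between the upper and lower bounds. The constants depend only on $n$, $m$, $T$, the bounds on the data and the convexity constant. In classes (I)--(III) the coefficients may depend on the whole Brownian path in any measurable way. Class (II) contains the model of \cite{XX}, and class (III) contains the penalty \eqref{var} with $\rho=0$.

The question is an LQ counterpart of the approximate aggregation observed numerically by Krusell--Smith \cite{KS}. Several of our tools come from deterministic control. The use of a predicted output as a state is familiar for Volterra equations \cite{PY}. Hilbert--Schmidt properties of feedback operators are studied in \cite{CMS}, and analyticity is used to prove fast decay of singular values in \cite{O,S}. Here the feedback operator need not be compact, and its multiplication part need not be bounded. The lower bounds must also cover feedbacks that alter this multiplication part.

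Section 2 contains the assumptions and a closed-loop estimate. Section 3 constructs the optimal feedback from two Riccati equations. Section 4 proves the exact criterion and the upper bounds, and Section 5 proves the lower bounds.

\section{Preliminaries.}

The following assumptions are in force throughout.

\medskip\noindent
{\bf(H1)} The coefficients of \eqref{state} and the weights $Q,R$ are progressively measurable, $G$ is $\cF_T$-measurable, and $\h Q(\cdot),\h R(\cdot),\h G$ are deterministic and measurable. The weights are symmetric, and all data are bounded by $L$.

\medskip\noindent
{\bf(H2)} For some $\delta>0$, $J(0,0;u)\ge\delta\,\E\int_0^T|u|^2ds$ for all $u\in\cU[0,T]$.

\medskip
Random $\h Q,\h R,\h G$ would enter \eqref{cost} only through their means, so nothing is lost by taking them deterministic. Condition (H2) is the uniform convexity condition of \cite[Proposition 2.7]{Y}. It holds, for instance, when \eqref{var} with $q,\rho,g\ge0$ is added to a standard LQ cost. It gives a unique optimal pair for every $(t,\xi)$, and
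\begin{equation}\label{convex}
J(t,\xi;u)-V(t,\xi)=J(t,0;u-\bar u)\ge\delta\|u-\bar u\|^2 .
\end{equation}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for Hilbert space and operator norms, and $\E_s=\E[\,\cdot\,|\cF_s]$. Positive constants $C,c$ depend only on $n,m,T,L,\delta$, and $\gamma(\cdot)$ denotes a function with $\int_0^T\gamma^2ds\le C$. All three may change from line to line. A family of operators $\cL_s$ on $\cX_s$ is \emph{measurable} if $s\mapsto\cL_s\E_s\eta$ is measurable for each $\eta\in\cX_T$. We always take progressively measurable versions of adapted processes.

For $t>0$ there are independent symmetric $\cF_t$-measurable signs $\e_1,\e_2,\dots$. We call them a \emph{sign sequence} at time $t$. They satisfy $\E[\e_jf]\to0$ for every integrable $f$.

The singular values of a compact operator are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. We use the standard inequalities \cite{GK}
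\begin{equation}\label{fan}
\sigma_{i+j-1}(\cA\cB)\le\sigma_i(\cA)\sigma_j(\cB),\quad
\sigma_{i+j-1}(\cA+\cB)\le\sigma_i(\cA)+\sigma_j(\cB),\quad
\sigma_j(\cA)\le j^{-1/2}\|\cA\|_{HS}.
\end{equation}

Let $J^0$ be the cost of the problem obtained by setting all hatted data equal to zero. Its Riccati equation is
\begin{equation}\label{bsre}
\left\{\begin{aligned}
&dP=-\big(PA+A^TP+A_1^TPA_1+\Lambda A_1+A_1^T\Lambda+Q-\Th^TK\Th\big)ds+\Lambda\,dW,\qquad P(T)=G,\\
&K=R+B_1^TPB_1,\qquad \Th=-K^{-1}\big(B^TP+B_1^TPA_1+B_1^T\Lambda\big).
\end{aligned}\right.
\end{equation}
We need the following theorem of \cite[Sections 5--6]{SXY}. \emph{If the data are bounded and $J^0(0,0;\cdot)$ is uniformly convex, then \eqref{bsre} has an adapted solution with $P$ bounded and continuous, $\E\int_0^T|\Lambda|^2ds<\infty$, and $K$ uniformly positive definite. Moreover, $\inf_uJ^0(t,\xi;u)=\E|\xi|^2_{P(t)}$ for every initial pair.}

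\begin{proposition}\label{P}
The functional $J^0$ satisfies {\rm(H2)}, and
\[
|P|\le C,\qquad K\ge\delta I,\qquad \E\int_0^T\big(|\Lambda|^2+|\Th|^2\big)ds\le C .
\]
\end{proposition}

\begin{proof}
Let $u$ vanish on $[0,t]$ for some $t>0$, and let $X^0$ be its state, starting from $0$, when the hatted terms are removed. For a sign sequence at time $t$, the functions $\E[\e_jX^0]$ and $\E[\e_ju]$ tend to zero in $L^2(0,T)$. Hence the state of $\e_ju$ in \eqref{state} differs from $\e_jX^0$ by a term tending to zero, and $J(0,0;\e_ju)\to J^0(0,0;u)$. Such controls $u$ are dense, so $J^0$ satisfies (H2).

Uniform convexity gives $|\inf_uJ^0(t,\xi;u)|\le C\|\xi\|^2$, so $|P|\le C$. For $0<a<\delta$, apply the quoted theorem with $R-aI$ in place of $R$. The resulting solution satisfies $P_a\le P$ and $R-aI+B_1^TP_aB_1\ge0$. Thus $K\ge\delta I$.

Finally, put $\kappa=\E\int_0^T\tr(\Th^TK\Th)ds<\infty$. Taking the trace and expectation in \eqref{bsre} gives $\kappa\le C(1+\|\Lambda\|)$. It\^o's formula for $|P|^2$ gives $\|\Lambda\|^2\le C(1+\|\Lambda\|+\kappa)$. The last assertion follows.
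\end{proof}

Put $F=(\h A,\h B)$ and $F_1=(\h A_1,\h B_1)$. For deterministic $w\in L^2(t,T;\R^{n+m})$, consider
\begin{equation}\label{frozen}
dX=(AX+Bu+Fw)ds+(A_1X+B_1u+F_1w)dW,\qquad X(t)=\xi .
\end{equation}
This is \eqref{state} when $w=(\E[X],\E[u])$. By It\^o's formula, up to a local martingale,
\begin{equation}\label{ito}
d|X|_P^2+\big(|X|_Q^2+|u|_R^2\big)ds=\big(|u-\Th X|_K^2+2\langle w,y\rangle+|F_1w|_P^2\big)ds,
\end{equation}
where $y=F^TPX+F_1^T(\Lambda X+PA_1X+PB_1u)$. Since $w$ is deterministic, for every stopping time $\tau\in[t,T]$ we have
\begin{equation}\label{wy}
\E\int_t^\tau|w||y|\,ds\le\|w\|\,\E\Big(\int_t^\tau|y|^2ds\Big)^{1/2}
\le C\|w\|\Big(\E\sup_{[t,\tau]}|X|^2+\E\int_t^\tau|u|^2ds\Big)^{1/2}.
\end{equation}
The gain $\Th$ may be unbounded, so closed-loop equations need some care.

\begin{lemma}\label{loop}
Let $\cL_s:\cX_s\to\cU_s$ be a measurable family with $\|\cL_s\|\le\gamma(s)$. For every initial pair and every $v\in\cU[t,T]$, there is exactly one $u\in\cU[t,T]$ whose state in \eqref{state} satisfies $u=\Th X+\cL_sX+v$. Moreover,
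\[
\E\sup_{[t,T]}|X|^2+\|u\|^2\le C\big(\|\xi\|^2+\|v\|^2\big).
\]
\end{lemma}

\begin{proof}
First fix $w$ and $v_0\in\cU[t,T]$, and put $u=\Th X+v_0$ in \eqref{frozen}. This linear equation has a unique continuous adapted solution, because $\int_0^T|\Th|^2ds<\infty$ almost surely. We claim that
\begin{equation}\label{frozenest}
\E\sup_{[t,T]}|X|^2+\|u\|^2\le Cb^2,\qquad b^2=\|\xi\|^2+\|v_0\|^2+\|w\|^2 .
\end{equation}
Let $\wt P\le P$ solve \eqref{bsre} with $R-\frac\delta2I$ in place of $R$. Proposition \ref{P} and \eqref{ito}--\eqref{wy} apply to $\wt P$ as well. Choose a stopping time $\tau$ that localizes both local martingales and makes $a^2=\E\int_t^\tau|u|^2ds$ finite. The usual estimate for \eqref{frozen} gives $\E\sup_{[t,\tau]}|X|^2\le C(a+b)^2$.

Subtract the identity \eqref{ito} for $\wt P$ from that for $P$. Since $P-\wt P\ge0$ and $\wt K\ge0$, we obtain
\[
\tfrac\delta2a^2\le Cb^2+Cb(a+b).
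\]
Thus $a\le Cb$, and \eqref{frozenest} follows as $\tau\uparrow T$. By causality it also holds on each interval $[t,t']$.

Now take a mean-square continuous adapted process $X'$, and solve the preceding equation with
\[
v_0=\cL_sX'+v,\qquad w=\big(\E[X'],\ \E[\Th X']+\E[v_0]\big).
\]
We have $\|v_0(s)\|+|w(s)|\le\gamma(s)\|X'(s)\|+2\|v(s)\|$. By \eqref{frozenest}, differences of inputs and outputs of the map $X'\mapsto X$ satisfy
\[
\|\Delta X(t')\|^2\le C\int_t^{t'}\gamma(s)^2\|\Delta X'(s)\|^2ds .
\]
Picard iteration gives a unique fixed point. Fixed points are exactly the required states, and Gronwall's inequality gives the estimate.
\end{proof}

\section{Two Riccati Equations and the Optimal Feedback.}

We first show that, once $P$ is subtracted, the cost depends on the state only through one deterministic curve and $\E[X(T)]$.

For $u\in\cU[t,T]$, put $v_0=u-\Th X$. The vector $(X,u,y)\in\R^{2(n+m)}$ equals $SX+Dv_0$, where
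\[
S=\begin{pmatrix}I\\ \Th\\ F^TP+F_1^T(\Lambda+PA_1+PB_1\Th)\end{pmatrix},\qquad
D=\begin{pmatrix}0\\ I\\ F_1^TPB_1\end{pmatrix}.
\]
Here $\E\int_0^T|S|^2ds\le C$ and $|D|\le C$. Define
\[
z(s)=\E[S(s)X(s)],\qquad
M=\begin{pmatrix}\operatorname{diag}(\h Q,\h R)+\E[F_1^TPF_1]&I\\ I&0\end{pmatrix}.
\]
Take $w=(\E[X],\E[u])$ in \eqref{ito}, localize, and pass to the limit. The term containing $K$ converges monotonically, and the other terms are dominated, by \eqref{wy}. We obtain
\begin{equation}\label{v0}
\|v_0\|\le C(\|\xi\|+\|u\|)
\end{equation}
and
\begin{equation}\label{J1}
J(t,\xi;u)=\E|\xi|^2_{P(t)}+\int_t^T\Big(\E|v_0|_K^2+\big|z+\E[Dv_0]\big|_M^2\Big)ds+|\E[X(T)]|^2_{\h G}.
\end{equation}

We call $(1_{[t,T]}z,\ \E[X(T)])$ the \emph{output}. It belongs to the Hilbert space
\[
\cH=L^2(0,T;\R^{2(n+m)})\oplus\R^n .
\]
The following observation will be used repeatedly. If $X$ depends linearly on an element $a$ of a Hilbert space and $\sup_s\|X(s)\|\le C\|a\|$, then
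\begin{equation}\label{HS}
\big\|a\mapsto\E[S(\cdot)X(\cdot)]\big\|_{HS}^2\le C\,\E\int_0^T|S|^2ds .
\end{equation}
Indeed, for fixed $s$, the $i$-th coordinate of $\E[S(s)X(s)]$ is a linear functional of $a$. Its norm is at most $C$ times the $L^2(\Omega)$ norm of the $i$-th row of $S(s)$. Now apply Parseval's identity and integrate in $s$.

\begin{lemma}\label{K}
For almost every $s$, the self-adjoint operator $\cK_s\eta=K\eta+D^TM\,\E[D\eta]$ on $\cU_s$ satisfies $cI\le\cK_s\le CI$.
\end{lemma}

\begin{proof}
The upper bound is clear. By Lemma \ref{loop}, each $v_0\in\cU[0,T]$ comes from a control $u$ with initial pair $(0,0)$. By (H2) and \eqref{v0}, its cost is at least $c\|v_0\|^2$. By \eqref{HS}, the output is a compact linear function of $v_0$.

Multiply $v_0$ by the Rademacher functions of the time variable. The products converge weakly to zero, so their outputs converge strongly to zero. In the limit, \eqref{J1} gives $\int_0^T\langle\cK_sv_0,v_0\rangle ds\ge c\|v_0\|^2$. Take $v_0(s)=1_{[a,b]}(s)\E_s\eta$, with $a,b$ rational and $\eta$ in a countable dense subset of $\cU_T$, to conclude.
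\end{proof}

Let $\cK_s^{-1}$ act on matrices column by column, and set
\[
\Th_1=-\cK_s^{-1}(D^TM),\qquad \wt M=M+M\,\E[D\Th_1].
\]
Then $\E|\Th_1(s)|^2\le C$, and $\wt M$ is bounded, symmetric and deterministic. Introduce a new control variable $v$ by
\begin{equation}\label{v}
u=\Th X+\Th_1\E[SX]+v .
\end{equation}
By Lemma \ref{loop} and \eqref{v0}, for each initial pair this is a bijection of $\cU[t,T]$, and $\|v\|\le C(\|\xi\|+\|u\|)$. Extending $v$ by zero, write the output as $\cO_t\xi+\cV v$. Thus $\cO_t\xi$ is the output predicted from the state $\xi$ if $v=0$ from time $t$ on. Let $\cM$ be multiplication by $\wt M\oplus\h G$ on $\cH$. Completing the square in \eqref{J1} gives
\begin{equation}\label{J2}
J(t,\xi;u)=\E|\xi|^2_{P(t)}+\int_t^T\langle\cK_sv,v\rangle ds+|\cO_t\xi+\cV v|^2_{\cM}.
\end{equation}

By \eqref{HS}, $\|\cO_t\|_{HS}+\|\cV\|_{HS}\le C$. For an orthonormal basis $(e_i)$ of $\cH$, put $\cB_s\eta=\sum_i\E\langle(\cV^*e_i)(s),\eta\rangle e_i$. These operators $\cB_s:\cU_s\to\cH$ satisfy
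\begin{equation}\label{B}
\cV v=\int_0^T\cB_sv(s)\,ds,\qquad \int_0^T\|\cB_s\|_{HS}^2ds=\|\cV\|_{HS}^2\le C .
\end{equation}
Let $\cV_s$ be the restriction of $\cV$ to $\cU[s,T]$, and let $\cK$ act on that space pointwise in time. By (H2) and \eqref{J2},
\[
\cA_s:=\cK+\cV_s^*\cM\cV_s\ge cI .
\]

\begin{theorem}\label{exact}
Let {\rm(H1)} and {\rm(H2)} hold. The self-adjoint operators
\begin{equation}\label{Pi}
\Pi(s)=\cM-\cM\cV_s\cA_s^{-1}\cV_s^*\cM
\end{equation}
are bounded by $C$ and solve the deterministic Riccati equation
\begin{equation}\label{ric}
\Pi'=\Pi\,\cB_s\cK_s^{-1}\cB_s^*\,\Pi,\qquad \Pi(T)=\cM .
\end{equation}
Define $\cG_s:\cX_s\to\cU_s$ by
\begin{equation}\label{G}
\cG_s\eta=\Th_1(s)\E[S(s)\eta]-\cK_s^{-1}\cB_s^*\Pi(s)\cO_s\eta .
\end{equation}
Its trace norm is at most $\gamma(s)$. For every initial pair and every control,
\begin{equation}\label{regret}
J(t,\xi;u)-V(t,\xi)=\int_t^T\langle\cK_se(s),e(s)\rangle ds,\qquad e=u-\Th X-\cG_sX .
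\end{equation}
In particular, $\bar u=\Th\bar X+\cG_s\bar X$. The value is $V(t,\xi)=\E|\xi|^2_{P(t)}+|\cO_t\xi|^2_{\Pi(t)}$.
\end{theorem}

\begin{proof}
Put $\Gamma(s)=\cV_s\cK^{-1}\cV_s^*=\int_s^T\cB_\tau\cK_\tau^{-1}\cB_\tau^*d\tau$. Direct multiplication shows that
\[
(I+\Gamma(s)\cM)^{-1}=I-\cV_s\cA_s^{-1}\cV_s^*\cM .
\]
Thus $\Pi=\cM(I+\Gamma\cM)^{-1}$, and differentiation gives \eqref{ric}. The first term of \eqref{G} has rank at most $2(n+m)$ and norm at most $\gamma(s)$. The second contains two Hilbert--Schmidt factors. This proves the trace norm bound.

Let $p_s$ be the projection of $\cH$ that sets the first component equal to zero on $[0,s)$. For rational $a$, causality gives $p_a\cB_s=\cB_s$ for almost every $s>a$. Hence $p_s\cB_s=\cB_s$ almost everywhere. Both $\cM$ and $\Gamma(s)$ commute with $p_s$, and therefore so does $\Pi(s)$.

For a given control, put $\zeta(s)=\cO_t\xi+\int_t^s\cB_\tau v(\tau)d\tau$. This is the output of $1_{[t,s]}v$, so
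\begin{equation}\label{forecast}
p_s\zeta(s)=\cO_sX(s),\qquad \cB_s^*\Pi(s)\zeta(s)=\cB_s^*\Pi(s)\cO_sX(s).
\end{equation}
The first identity shows that $s\mapsto\cO_sX(s)$ is continuous. Approximating $\E_s\eta$ by states with $u=0$ restarted on a fine grid, we see that $\cO_s$, and hence $\cG_s$, is measurable. By \eqref{ric} and \eqref{forecast},
\[
\langle\cK_sv,v\rangle+\frac d{ds}|\zeta|^2_\Pi
=\big\langle\cK_s(v+\cK_s^{-1}\cB_s^*\Pi\zeta),\,v+\cK_s^{-1}\cB_s^*\Pi\zeta\big\rangle=\langle\cK_se,e\rangle .
\]
Integrating and using \eqref{J2}, we get
\[
J(t,\xi;u)=\E|\xi|^2_{P(t)}+|\cO_t\xi|^2_{\Pi(t)}+\int_t^T\langle\cK_se,e\rangle ds .
\]
Lemma \ref{loop} provides a control with $e=0$, which finishes the proof.
\end{proof}

In class (II) we may omit the components belonging to $\E[u]$, taking $w=\E[X]$, $F=\h A$ and $F_1=\h A_1$. In class (III) we may omit $y$ as well, so that $S=I$, $D=0$ and $M=\h Q$. The construction is unchanged. The first step of the next proof shows that $\cG_s$ does not depend on these choices.

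\section{Feedbacks of Finite Order.}

We begin with exact optimality. Say that the optimal controls are \emph{represented by $r$ statistics} if there are continuous maps $\mu_s:\cX_s\to\R^r$ and a function $\phi(s,\omega,x,a)$, continuous in $(x,a)\in\R^n\times\R^r$, such that for every initial pair
\[
\bar u(s)=\phi\big(s,\bar X(s),\mu_s(\bar X(s))\big)\quad\hbox{a.s., for almost every }s .
\]
The statistic $\mu_s$ may depend nonlinearly on the joint law of the state and the Brownian path.

\begin{theorem}\label{rank}
Let {\rm(H1)} and {\rm(H2)} hold, and let $r\ge1$. The following are equivalent.

{\rm(i)} Some feedback of order $r$ has zero loss.

{\rm(ii)} The optimal controls are represented by $r$ statistics.

{\rm(iii)} $\rank\cG_s\le r$ for almost every $s$.
\end{theorem}

\begin{proof}
Under (iii), a measurable singular value decomposition writes $\cG_s\eta=\Psi(s)\E[H(s)\eta]$. Then (i) follows from Lemma \ref{loop} and Theorem \ref{exact}. Clearly (i) implies (ii). Assume (ii).

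\emph{Step 1.} Fix $\eta\in\cX_T$. Let $u^t$ be the optimal control for $(t,\E_t\eta)$, extended by zero, and let $X^t$ be its state. Let $\cD\ge\delta I$ be the operator of the quadratic form $J(0,0;\cdot)$, and let $\chi_t$ be multiplication by $1_{[t,T]}$. Then
\[
u^t=-(\chi_t\cD\chi_t+I-\chi_t)^{-1}\chi_tf_t,
\]
where $f_t$ represents the linear term of the cost. This term is determined by the uncontrolled state and is continuous in $t$. The inverses are uniformly bounded and strongly continuous in $t$, so $t\mapsto u^t$ is continuous. For $s<T$ it follows that $\E\int_t^s|u^t|^2d\tau\to0$ as $t\uparrow s$, and hence $X^t(s)\to\E_s\eta$.

Let $t$ run through the rationals and $\eta$ through a countable dense set. The resulting optimal states at time $s$ are dense in $\cX_s$. By continuity, for almost every $s$,
\begin{equation}\label{allstates}
\Th(s)\eta+\cG_s\eta=\phi\big(s,\eta,\mu_s(\eta)\big)\qquad\hbox{for all }\eta\in\cX_s .
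\end{equation}

\emph{Step 2.} Fix such an $s>0$, and suppose that $\cG_s$ is injective on a subspace $Z$ of dimension $r+1$. Take a sign sequence at time $s$, and let $E_j=\{\e_j=1\}$. Compactness gives $\cG_s(1_{E_j}\eta)\to\frac12\cG_s\eta$, and so
\[
\big\|1_{E_j^c}\,\cG_s(1_{E_j}\eta)\big\|^2\longrightarrow\tfrac18\|\cG_s\eta\|^2 .
\]
The convergence is uniform on the unit sphere of $Z$. Fix $E=E_j$ for which the left side is positive on this sphere.

By the Borsuk--Ulam theorem, some unit vector $\eta\in Z$ satisfies $\mu_s(1_E\eta)=\mu_s(-1_E\eta)=:a$. Both states $\pm1_E\eta$ vanish on $E^c$. There \eqref{allstates} gives
\[
\cG_s(1_E\eta)=\phi(s,0,a)=-\cG_s(1_E\eta),
\]
which contradicts the choice of $E$.
\end{proof}

For deterministic data, $\cG_s\eta$ depends only on $\E[\eta]$, and we recover \eqref{yong}. For a variance penalty on the state, the criterion can be stated without $\Pi$.

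\begin{corollary}
In class {\rm(III)}, suppose that $\h Q=-q(s)I$ with $q(s)>0$, $\h G=-gI$ with $g\ge0$, $B_1=0$, and $B$ has rank $n$. Let $\Phi(\tau,s)$ be the fundamental matrix of $dX=(A+B\Th)Xd\tau+A_1XdW$. Then, for almost every $s$, the rank of $\cG_s$ is the dimension of the subspace of $\cX_s$ spanned by the rows of $\E_s\Phi(\tau,s)$, $\tau\in[s,T]$. In particular, a feedback of the form \eqref{yong}, with random gains allowed, is optimal for all initial pairs if and only if $A+B\Th$ is deterministic.
\end{corollary}

\begin{proof}
Variation of constants gives $\cB_s=\cO_sB(s)$, so $\cG_s=-R^{-1}B^T\cO_s^*\Pi(s)\cO_s$. By \eqref{Pi}, $\Pi\le\cM$. The curve $\tau\mapsto\E[\Phi(\tau,s)\eta]$ is continuous, so $|\cO_s\eta|^2_\cM<0$ unless $\cO_s\eta=0$. Thus $\ker\cG_s=\ker\cO_s$, which is the orthogonal complement of the stated span.

The form \eqref{yong} is optimal exactly when this kernel contains all centered variables, that is, when $\E_s\Phi(\tau,s)$ is deterministic. This holds if $A+B\Th$ is deterministic. For the converse, differentiate in $\tau$ at $\tau=s$, where $s$ is a Lebesgue point of $A+B\Th$.
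\end{proof}

We turn to approximation. \emph{Class} (IV) consists of the problems with $B_1=0$ in which the other coefficients of \eqref{state}, and $Q,R$, have the form $f(W(s))$ with $f$ bounded, Borel and independent of $s$, while $G$ is an $L$-Lipschitz function of $W(T)$.

\begin{theorem}\label{upper}
Let {\rm(H1)} and {\rm(H2)} hold. For every $r\ge1$ there is a feedback of order $r$, with $\Th'=\Th$, whose loss is at most
\[
Cr^{-2}\ \hbox{ in class \rm(I)},\qquad Cr^{-4}\ \hbox{ in class \rm(II)},\qquad Cr^{-6}\ \hbox{ in class \rm(III)},\qquad Ce^{-c\sqrt r}\ \hbox{ in class \rm(IV)}.
\]
The constants depend only on $n,m,T,L,\delta$.
\end{theorem}

\begin{proof}
Keep the first $r$ terms of a measurable singular value decomposition of $\cG_s$. The resulting operator has the form $\Psi(s)\E[H(s)\,\cdot\,]$ and norm at most $\gamma(s)$. By Lemma \ref{loop} it defines a feedback of order $r$, with $\sup_s\|X(s)\|\le C\|\xi\|$. By \eqref{regret}, its loss is at most
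\[
C\int_0^T\sigma_{r+1}(\cG_s)^2ds .
\]
The first term of \eqref{G} has bounded rank. It therefore suffices to bound $\sigma_j(\cB_s^*\Pi\cO_s)$ by $\gamma(s)$ times $j^{-1}$, $j^{-2}$, $j^{-3}$ and $e^{-c\sqrt j}$, respectively.

\medskip
\emph{Class} (I). By \eqref{fan} and the Hilbert--Schmidt bounds,
\begin{equation}\label{half}
\sigma_j(\cO_s)\le Cj^{-1/2},\qquad \sigma_j(\cB_s)\le\gamma(s)j^{-1/2}.
\end{equation}
The product inequality in \eqref{fan} gives the claim.

\medskip
\emph{Classes} (II) \emph{and} (III). Omit the components belonging to $\E[u]$. Let $\pi_1$ project $\cH$ onto the components that carry $\E[X(\cdot)]$ and $\E[X(T)]$, and let $\pi_2=I-\pi_1$. Under \eqref{v},
\[
\E[X(\tau)]=\E[\xi]+\int_t^\tau\big(\E[S'X]+\E[Bv]\big)ds,\qquad S'=A+B\Th+\E[\h A]+\E[B\Th_1]S,
\]
and $\E\int_0^T|S'|^2ds\le C$. The integration operator $\cI f=(\int_0^\cdot f,\int_0^Tf)$ satisfies $\sigma_j(\cI)\le C/j$.

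Apply \eqref{HS} and \eqref{B} with $S'$ in place of $S$. Each of $\pi_1\cO_s$ and $\pi_1\cB_s$ is then a uniformly bounded operator of rank at most $n$, plus $\cI$ composed with a Hilbert--Schmidt operator. The Hilbert--Schmidt norms are at most $C$ and $\gamma(s)$, respectively. Also, $\pi_1\cV$ is $\cI$ composed with a bounded operator. Hence
\begin{equation}\label{threehalf}
\sigma_j(\pi_1\cO_s)\le Cj^{-3/2},\qquad \sigma_j(\pi_1\cB_s)\le\gamma(s)j^{-3/2},\qquad \sigma_j(\pi_1\cV)\le Cj^{-1}.
\end{equation}
In class (III), $\pi_2\cO_s=0$ and $\pi_2\cB_s=0$, so \eqref{threehalf} gives the bound $\gamma(s)j^{-3}$.

In class (II), the first block of $D$ and the lower right block of $M$ vanish. Hence the lower right block of $\wt M$ vanishes, that is, $\pi_2\cM\pi_2=0$. By \eqref{Pi},
\[
\pi_2\Pi\pi_2=-\pi_2\cM(\pi_1\cV_s)\cA_s^{-1}(\pi_1\cV_s)^*\cM\pi_2,
\]
whose singular values are $O(j^{-2})$. Now write
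\[
\cB_s^*\Pi\cO_s=(\pi_1\cB_s)^*\Pi\cO_s+\cB_s^*\pi_2\Pi(\pi_1\cO_s)+\cB_s^*(\pi_2\Pi\pi_2)\cO_s .
\]
By \eqref{half} and \eqref{threehalf}, each term has singular values at most $\gamma(s)j^{-2}$.

\medskip
\emph{Class} (IV). It suffices to prove $\sigma_j(\cO_t)\le Ce^{-c\sqrt j}$. Let $X^0$ solve
\[
dX^0=(A+B\Th)X^0ds+A_1X^0dW,\qquad X^0(t)=\xi,
\]
and put $z^0=\E[SX^0]$ and $\cO^0_t\xi=(1_{[t,T]}z^0,\E[X^0(T)])$. When $v=0$ in \eqref{v}, we have $\|v_0(s)\|+|w(s)|\le C|z(s)|$, and $z=z^0+\E[S(X-X^0)]$. Apply \eqref{frozenest} to $X-X^0$ and use Gronwall's inequality. This gives $\|\cO_t\xi\|\le C\|\cO_t^0\xi\|$, so $\sigma_j(\cO_t)\le C\sigma_j(\cO_t^0)$. We show that $z^0$ is analytic in time, by the usual method for semilinear parabolic equations \cite{H}.

Regard the coefficients as functions of $x\in\R$; note that $R=K\ge\delta I$ almost everywhere. Let $U_\tau=\exp(\frac\tau2\partial_x^2)$. For $|\arg\tau|<\pi/4$ and $0<|\tau|\le2T$, the Gaussian kernel shows that $U_\tau$ is holomorphic in $\tau$, is uniformly bounded on $L^\infty$ and on $W^{1,\infty}$, and maps $L^\infty$ to $W^{1,\infty}$ with norm at most $C|\tau|^{-1/2}$. Consider
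\begin{gather*}
p(\tau)=U_\tau G+\tau\int_0^1U_{(1-a)\tau}f(p(a\tau))\,da,\\
f(p)=pA+A^Tp+A_1^TpA_1+p_xA_1+A_1^Tp_x+Q-pBR^{-1}B^Tp .
\end{gather*}
The map $f:W^{1,\infty}\to L^\infty$ is a continuous polynomial. The contraction principle gives a bounded holomorphic $W^{1,\infty}$-valued solution on a sector whose radius is controlled by the norm of the initial value.

On its real interval of existence, $(p,p_x)(T-s,W(s))$ solves \eqref{bsre}. It equals $(P,\Lambda)$, since for $B_1=0$ the generator is Lipschitz when $P$ is bounded. Thus $|p|\le C$. As $f$ is linear in $p_x$, the singular Gronwall inequality gives $\|p(\tau)\|_{W^{1,\infty}}\le C$, and the solution exists on $[0,T]$. Restarting it at each real time, we obtain a bounded holomorphic extension to $\{0<\operatorname{Re}\tau<T,\ |\operatorname{Im}\tau|<c\operatorname{Re}\tau\}$. Consequently $\Th(s)$ and $S(s)$, viewed as elements of $L^\infty(\R)$, are bounded and holomorphic on the rhombus
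\[
\Sigma_t=\big\{s:\ |\operatorname{Im}s|<c\min(\operatorname{Re}s-t,\ T-\operatorname{Re}s)\big\}.
\]

For $s\in\Sigma_t$, put $\tau=s-t$ and solve the following linear equation for $0\le a\le1$:
\[
k_s(a)=U_{a\tau}S(s)+\tau\int_0^aU_{(a-b)\tau}\Big(k_s(b)\big(A+B\Th(s-b\tau)\big)+\partial_xk_s(b)\,A_1\Big)db .
\]
Use the norm $\sup_a\big(\|k(a)\|_\infty+|a\tau|^{1/2}\|\partial_xk(a)\|_\infty\big)$. Iterating the beta integral bounds the $i$-th term of the Picard series by $C^{i+1}/\sqrt{i!}$. Hence $s\mapsto k_s(1)$ is bounded and holomorphic on $\Sigma_t$. For real $s$, the Feynman--Kac formula gives $\E_t[S(s)X^0(s)]=k_s(1)(W(t))\,\xi$. Therefore $z^0$ extends holomorphically to $\Sigma_t$, with $|z^0|\le C\|\xi\|$.

For an integer $l\ge1$, remove from $[t,T]$ two end intervals of length $2^{-l}(T-t)$. The rest is covered by $O(l)$ discs whose concentric doubles lie in $\Sigma_t$. On each disc, the Taylor polynomial of degree $l$ approximates $z^0$ within $C2^{-l}\|\xi\|$. This approximates $\cO_t^0$ within $C2^{-l/2}$ by an operator of rank $O(l^2)$, as required.
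\end{proof}

\section{Sharpness of the Rates.}

A lower bound must allow the gain $\Th'$ in \eqref{order} to differ from $\Th$, possibly without any bound. The next lemma shows that this freedom does not help in the problems we need.

\begin{lemma}\label{lowerlemma}
Suppose that $A_1,\h A_1,B_1,\h B_1$ vanish. Let $0<t<T$, and let $Z\subset\cX_t$ be a subspace of dimension $N$. For $\xi\in Z$, put $\cT_s\xi=\bar u(s)-\Th(s)\bar X(s)$, where $(\bar X,\bar u)$ is optimal for $(t,\xi)$. Then
\[
\cE_r\ge\frac cN\int_t^T\sum_{j>r}\sigma_j(\cT_s)^2ds .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: pointwise bounds.} Here $\Th$ and $S$ are bounded. The identity
\[
\cK_s^{-1}\eta=K^{-1}\big(\eta-D^TM\,\E[D\cK_s^{-1}\eta]\big)
\]
shows that $\cK_s^{-1}$ is bounded on $L^\infty$, so $\Th_1$ is bounded. Gronwall's inequality in $L^1(\Omega)$ gives $\|\cV v\|\le C\,\E\int_0^T|v|ds$. By duality, $\cB_s^*$ is bounded from $\cH$ to $L^\infty$. Thus
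\begin{equation}\label{Linf}
|\cG_s\eta|\le C\|\eta\|\qquad\hbox{a.s.}
\end{equation}

Let $\Phi$ be the fundamental matrix of $A+B\Th$, with $\Phi(t)=I$. Both $\Phi$ and $\Phi^{-1}$ are bounded. For any $\xi\in\cX_t$, the difference $\bar X-\Phi\xi$ is driven by $B\cG_s\bar X+\h A\E[\bar X]+\h B\E[\bar u]$. At each time, this term is a compact linear function of $\xi$, bounded pointwise by $C\|\xi\|$. Hence
\begin{equation}\label{pointX}
|\bar X(s)|\le C(|\xi|+\|\xi\|),
\end{equation}
and $\bar X(s)-\Phi(s)\xi\to0$ in $\cX_s$ whenever $\xi$ runs through a weakly null sequence.

\emph{Step 2: the multiplication part.} Take a feedback \eqref{order} with finite loss $\lambda^2$. By uniqueness, its state $X$ is linear in $\xi$. Put $\Delta=\Th'-\Th$, so that
\[
e=\Delta X+\Psi\E[HX]-\cG_sX .
\]
By \eqref{convex}, \eqref{regret} and Lemma \ref{K},
\begin{equation}\label{close}
\|e\|+\sup_s\|X(s)-\bar X(s)\|\le C\lambda\|\xi\| .
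\end{equation}
Set $\theta=1/\max(1,|\Delta|)$ and $\wt\Delta=\theta\Delta$. Then $0\le1-\theta\le|\wt\Delta|\le1$.

Use the initial states $\e_j\xi$, where $(\e_j)$ is a sign sequence at time $t$, and denote the corresponding processes by $X_j$ and $e_j$. For almost every $s$, $X_j(s)$ tends weakly to zero, so the last two terms of $e_j(s)$ tend strongly to zero. Step 1 and \eqref{close} give
\[
\|\wt\Delta(s)\Phi(s)\xi\|\le\liminf_j\|e_j(s)\|+C\lambda\|\xi\| .
\]
Square, integrate, and apply Fatou's lemma. Then let $\xi$ be a scalar $f\in L^2(\cF_t)$ times each coordinate vector in turn. Since $\Phi^{-1}$ is bounded, we obtain
\begin{equation}\label{small}
\E\int_t^T|\wt\Delta|^2f^2ds\le C\lambda^2\,\E f^2 .
\end{equation}

\emph{Step 3: the remaining part.} We have
\[
\cG_s\bar X-\theta\Psi\E[HX]=(1-\theta)\cG_s\bar X+\wt\Delta\bar X+(\wt\Delta-\theta\cG_s)(X-\bar X)-\theta e .
\]
By \eqref{Linf}--\eqref{small}, with $f=|\xi|+\|\xi\|$, the right side has norm at most $C\lambda\|\xi\|$ in $\cU[t,T]$. On the left, $\cG_s\bar X(s)=\cT_s\xi$, while $\xi\mapsto\theta\Psi\E[HX](s)$ has rank at most $r$. Sum the squared norms over an orthonormal basis of $Z$. The lemma follows, since the squared Hilbert--Schmidt distance from $\cT_s$ to the operators of rank at most $r$ is $\sum_{j>r}\sigma_j(\cT_s)^2$.
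\end{proof}

\begin{theorem}\label{lower}
Let $\alpha=1,2,3$ for classes {\rm(I), (II), (III)}, respectively. Fix $n=m=1$, $T=3$, $L=2$ and $\delta=1$. There is an absolute constant $c>0$ with the following properties.

{\rm(i)} For each $r\ge1$, the class contains a problem with $\cE_r\ge c\,r^{-2\alpha}$.

{\rm(ii)} The class contains a single problem with $\cE_r\ge c\,\big(r\log^2(r+1)\big)^{-2\alpha}$ for all $r\ge1$.
\end{theorem}

\begin{proof}
Divide $[2,3)$ into finitely or countably many consecutive intervals $I_j=[s_j,s_j+\ell_j)$. Let $(\e_j)$ be a sign sequence at time $1$. On $I_j$, define
\[
\psi(s)=\sin\frac{2\pi(s-s_j)}{\ell_j},\qquad \kappa(s)=1+\frac{\ell_j}{2\pi}\e_j\psi(s).
\]
The process $\kappa$ is $1$-Lipschitz, equals $1$ at the endpoints of the intervals, and satisfies $|\kappa-1|\le1/(2\pi)$.

On $[0,2)$, all three problems have dynamics $dX=u\,ds$ and running cost $u^2$. Their data on $I_j$ and their terminal weights are as follows, with all unlisted data equal to zero:
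\[
\begin{array}{ll}
\alpha=1:& B=\e_j,\quad R=2,\quad \h R=-1,\quad G=2;\\[2pt]
\alpha=2:& A=\kappa'/\kappa,\quad \h A=-\kappa\e_j\psi,\quad R=1,\quad G=1;\\[2pt]
\alpha=3:& A=\kappa'/\kappa,\quad Q=\kappa^{-2},\quad \h Q=-\tfrac14,\quad R=1 .
\end{array}
\]
Each problem belongs to the stated class and satisfies $J\ge\|u\|^2$. The first and third are ordinary LQ problems with a penalty \eqref{var}. In each case $P(2)=1$, so $\Th(s)=-1/(3-s)$ on $[1,2)$.

Write $V(2,\xi)=\langle\cP\xi,\xi\rangle$, with $\cP$ self-adjoint on $\cX_2$. Suppose that $2r+1$ of the intervals have a common length $\ell$. Let $Z$ consist of the sums $\sum c_j\e_j$ over these intervals with $\sum c_j=0$, so that $\dim Z=2r$. We claim that
\begin{equation}\label{eig}
\cP\xi=(1-d)\xi\quad\hbox{for }\xi\in Z,\qquad\hbox{where } c\,\ell^\alpha\le d<1 .
\end{equation}

For $\alpha=1$, use $\wt u=Bu$ as the control. The running cost on $I_j$ is $2\E[\wt u^2]-(\E[\e_j\wt u])^2$. The problem splits along the lines $\R\e_j$ and their common orthogonal complement. On $\R\e_j$, the control weight is $1$ during $I_j$ and $2$ otherwise. The value coefficient on this line is therefore
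\[
\Big(\frac12+\ell_j+\frac{1-\ell_j}2\Big)^{-1}.
\]
This gives $d=\ell/(2+\ell)$.

For $\alpha=2$, the optimal control is zero on $[2,3]$. The process $Y=X/\kappa$ satisfies
\[
Y'=-\e_j\psi\Big(\E[Y]+\frac{\ell_j}{2\pi}\psi\,\E[\e_jY]\Big)\qquad\hbox{on }I_j .
\]
Let $\cL$ be the map $X(2)\mapsto X(3)$. It is the identity on the orthogonal complement of $1,\e_1,\e_2,\dots$, and
\[
\cL\e_j=e^{-\ell_j^2/(4\pi)}\e_j,\qquad \cL1=1+\sum_j\beta_j\e_j,
\]
where $\beta_j$ depends only on $\ell_j$. Hence both $\cL$ and $\cL^*$ act on $Z$ as multiplication by $e^{-\ell^2/(4\pi)}$. Since $\cP=\cL^*\cL$, we get $d=1-e^{-\ell^2/(2\pi)}$.

For $\alpha=3$, we have $X(s)=\kappa(s)\xi$ on $[2,3]$, and
\[
V(2,\xi)=\E[\xi^2]-\frac14(\E[\xi])^2-\sum_j\frac{\ell_j^3}{32\pi^2}(\E[\e_j\xi])^2 .
\]
Thus $d=\ell^3/(32\pi^2)$, and \eqref{eig} is proved.

Now start from $(1,\xi)$ with $\xi\in Z$. The optimality condition on $[1,2)$ is $\bar u(s)+\E_s[\cP\bar X(2)]=0$. It is satisfied by $\bar u=-\frac{1-d}{2-d}\xi$. Consequently
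\[
\cT_s\xi=\frac{d}{(2-d)(3-s)}\,\xi,\qquad 1\le s<2 .
\]
All $2r$ singular values of $\cT_s$ are at least $d/4$. Lemma \ref{lowerlemma} gives $\cE_r\ge c\,\ell^{2\alpha}$.

For (i), use $2r+1$ equal intervals. For (ii), use $2^i$ intervals of length $2^{-i}/(i(i+1))$ for every $i\ge1$, and apply the bound with the least $i$ such that $2^i\ge2r+1$.
\end{proof}

Our last example has one random coefficient, which depends only on the current value of $W$.

\begin{theorem}\label{markov}
Let $T=2$, and consider the scalar problem of class {\rm(IV)} given by
\[
dX(s)=\sgn(W(s))\,u(s)\,ds,\qquad J=\int_t^2\big(\E[u(s)^2]+\var[u(s)]\big)ds+2\,\E[X(2)^2].
\]
Then $\cE_r\ge c\,e^{-C\sqrt r}$ for every $r\ge1$. In particular, its optimal controls cannot be represented by finitely many statistics.
\end{theorem}

\begin{proof}
Write $b(s)=\sgn W(s)$, and start from $(1,\xi)$. Here $P(s)=2/(3-s)$ and $\Th=-bP/2$. The optimality condition is
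\[
2\bar u-\E[\bar u]+bY=0,\qquad Y(s)=2\,\E_s\bar X(2).
\]
It gives $\|\bar u(s)\|\le C\|\xi\|$ and, by the product rule, $V(1,\xi)=\E[Y(1)\xi]$. Put $\cD\xi=\xi-Y(1)$. Testing the control $u=-b\xi/2$ yields
\begin{equation}\label{defect}
\langle\cD\xi,\xi\rangle=\|\xi\|^2-V(1,\xi)\ge\frac14\int_0^1\big(\E[b(1+\tau)\xi]\big)^2d\tau .
\end{equation}

\emph{Step 1: a large subspace on which $\cD$ is bounded below.} Let $l\ge2$ be an integer. Let $g$ be continuous, supported in $[8l,9l]$, and piecewise linear on the mesh of size $1/l$. These functions form a space of dimension $l^2-1$, and they satisfy $\|g'\|\le4l\|g\|$ in $L^2(\R)$.

Let $\varphi$ be the standard normal density. Put $f(x)=g(-\log x)$ for $x>0$ and $f(x)=0$ otherwise, and define
\[
\xi=f'(W(1))/\varphi(W(1)).
\]
These variables form a space $Z$ of dimension $l^2-1$, and $\|\xi\|^2\le Cl^2e^{9l}\|g\|^2$. With $\tau=e^{-2y}$, integration by parts gives
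\[
\E[b(1+\tau)\xi]=-\frac2{\sqrt\tau}\int_0^\infty f(x)\varphi(x/\sqrt\tau)\,dx=-2(k*g)(y),\qquad k(y)=e^y\varphi(e^y).
\]
The Fourier transform of $k$ is a gamma integral, and
\[
|\h k(\nu)|^2=\Big|\int_0^\infty x^{-i\nu}\varphi(x)dx\Big|^2=\frac1{4\cosh(\pi\nu/2)} .
\]
At least three quarters of the mass of $|\h g|^2$ lies in $|\nu|\le8l$. Hence $\|k*g\|^2\ge\frac3{16}e^{-13l}\|g\|^2$.

Since $0\le k(y)\le e^{-|y|}$, the integral of $|k*g|^2$ outside $[0,17l]$ is at most $e^{-16l}\|g\|^2$. The right side of \eqref{defect} therefore satisfies
\[
2\int_0^\infty|k*g|^2e^{-2y}dy\ge\tfrac14e^{-47l}\|g\|^2 .
\]
It follows that $\|\cD\xi\|\ge\lambda\|\xi\|$ on $Z$, with $\lambda=ce^{-60l}$.

\emph{Step 2: the loss.} We have $\cT_s\xi=\frac12\E[\bar u]+\frac b2(P\bar X-Y)$. Apply the contraction $\eta\mapsto\E_1[b(s)\eta]$ to obtain
\[
\E_1[b(s)\cT_s\xi]=\tfrac12\E[\bar u(s)]\,\E_1b(s)+\tfrac12\cD\xi+\tfrac12\big(P(s)\E_1\bar X(s)-\xi\big).
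\]
As an operator on $Z$, the first term has rank at most one, and the last has norm at most $C(s-1)$. Choose the least $l$ with $l^2-1\ge r+2$. Then $\sigma_{r+1}(\cT_s)\ge\lambda/4$ for $1\le s\le1+c\lambda$. Lemma \ref{lowerlemma} gives
\[
\cE_r\ge c\lambda^3/l^2\ge ce^{-C\sqrt r}.
\]
The last assertion follows from Theorem \ref{rank}.
\end{proof}

We end with some remarks. To achieve a loss $\epsilon$ with a linear feedback, the number of averages needed in the worst case has order $\epsilon^{-1/2}$, $\epsilon^{-1/4}$, $\epsilon^{-1/6}$ and $\log^2(1/\epsilon)$ in the four classes. These are counts of the information used while the system runs. The gains themselves are obtained from \eqref{bsre} and the operator equation \eqref{ric}, and we make no claim about the cost of computing them. The quantitative lower bounds concern linear feedbacks, whereas Theorem \ref{rank} also covers nonlinear ones. We do not know whether the rate in class (IV) persists when $B_1\ne0$.

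\begin{thebibliography}{99}

\bibitem{CMS} R.~Curtain, K.~Mikkola and A.~Sasane, \emph{The Hilbert--Schmidt property of feedback operators}, J. Math. Anal. Appl., 329 (2007), 1145--1160.

\bibitem{GK} I.~C.~Gohberg and M.~G.~Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., 1969.

\bibitem{H} D.~Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{KS} P.~Krusell and A.~A.~Smith, Jr., \emph{Income and wealth heterogeneity in the macroeconomy}, J. Political Economy, 106 (1998), 867--896.

\bibitem{LSY} X.~Li, J.~Sun and J.~Yong, \emph{Mean-field stochastic linear quadratic optimal control problems: closed-loop solvability}, Probab. Uncertain. Quant. Risk, 1 (2016).

\bibitem{MWY} H.~Mei, Q.~Wei and J.~Yong, \emph{Linear-quadratic optimal control problem for mean-field stochastic differential equations with a type of random coefficients}, arXiv:2308.00335.

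\bibitem{O} M.~R.~Opmeer, \emph{Decay of Hankel singular values of analytic control systems}, Systems Control Lett., 59 (2010), 635--638.

\bibitem{P} H.~Pham, \emph{Linear quadratic optimal control of conditional McKean--Vlasov equation with random coefficients and applications}, Probab. Uncertain. Quant. Risk, 1 (2016).

\bibitem{PY} A.~J.~Pritchard and Y.~You, \emph{Causal feedback optimal control for Volterra integral equations}, SIAM J. Control Optim., 34 (1996), 1874--1890.

\bibitem{SXZ} G.~Shao, Z.~Q.~Xu and Q.~Zhang, \emph{Stochastic LQ optimal control with random coefficients and a terminal mean-field cost}, arXiv:2605.26721.

\bibitem{S} T.~Stillfjord, \emph{Singular value decay of operator-valued differential Lyapunov and Riccati equations}, SIAM J. Control Optim., 56 (2018), 3598--3618.

\bibitem{SXY} J.~Sun, J.~Xiong and J.~Yong, \emph{Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls}, Ann. Appl. Probab., 31 (2021), 460--499.

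\bibitem{T} S.~Tang, \emph{General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations}, SIAM J. Control Optim., 42 (2003), 53--75.

\bibitem{WY} Q.~Wei and J.~Yong, \emph{Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework}, arXiv:2612.20399.

\bibitem{WYY} Q.~Wei, J.~Yong and Z.~Yu, \emph{Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions}, ESAIM Control Optim. Calc. Var., 25 (2019).

\bibitem{XX} J.~Xiong and W.~Xu, \emph{Mean-field stochastic linear quadratic control problem with random coefficients}, arXiv:2406.04621.

\bibitem{Y} J.~Yong, \emph{A linear-quadratic optimal control problem for mean-field stochastic differential equations}, arXiv preprint, October 2011; revised version in SIAM J. Control Optim., 51 (2013), 2809--2838. Numbering refers to the preprint.

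\end{thebibliography}

\end{document}
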